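# Large Fluctuations in Three-Strategy Games: A Sharp Lower Bound for Smooth Diffusion Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a diffusion can describe rare events in an evolutionary game with $N$ individuals and selection intensity $w$. For two strategies, Assaf and Mobilia found that the standard Fokker–Planck equation gives the fixation probability only for $w\ll N^{-1/3}$, but a known change of the diffusion coefficient removes the exponential error. We prove that for three strategies no smooth repair works in general. The diffusions considered are uniformly elliptic on a fixed disc of initial states, with rescaled coefficients bounded in $C^2$. They may otherwise depend arbitrarily on $N$, $w$ and the game. Suppose that a strategy is selected against up to some frequency, with a bias that depends on the composition of its opponents. Then, for some target frequency and initial state, any such diffusion misestimates the probability of reaching the target by a factor of at least $e^{cNw^3-C}$. For schemes determined by the local transition rates, the same bound holds for the fixation probability of some coordination game in an explicit family, even under detailed balance. In both settings the standard equation has logarithmic error $O(Nw^3+1/(Nw))$ on the disc, so the exponent $1/3$ is optimal. The results hold for large $Nw$ and four common update rules.

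## I. Introduction & Models

Evolutionary game theory describes the spread of strategies by reproduction or imitation [1, 2]. In a finite population, demographic noise allows a disfavoured strategy to become abundant, and even to take over. The probabilities of such events are usually computed from a Fokker–Planck equation (FPE) [3]. A recent three-strategy example is Ref. [4].

Assaf and Mobilia [5] compared the FPE with a WKB solution of the master equation in $2\times2$ coordination games. They found agreement for $N^{-1}\ll w\ll N^{-1/3}$ and exponentially large errors at stronger selection. Doering, Sargsyan and Sander [6] had met the same exponent for extinction times.

This failure concerns one particular FPE. In one dimension, Hänggi *et al.* [7] recover the correct exponential behaviour by replacing the arithmetic mean of the birth and death rates with their logarithmic mean. A corrected equation still cannot match both the quasi-stationary distribution and the extinction time, but the discrepancy is only in the prefactor [6]. Roberts *et al.* [8] extended the logarithmic mean to any dimension. They showed that it gives the stationary large deviations under detailed balance, and to first order away from it. See also Ref. [9] for improved diffusions in population genetics and Ref. [10] for thermodynamic inconsistencies of diffusion approximations. These works leave open whether better coefficients could remove the exponential error in games with more than two strategies.

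We consider three strategies with frequencies $x_1,x_2,x_3$ in the simplex $\Delta$, and write $\Delta_N$ for the states of a population of size $N$. We use $(x_1,x_2)$ as coordinates and put $e_1=(1,0)$, $e_2=(0,1)$, $e_3=0$ and $d_{ij}=e_i-e_j$. The payoffs are $\Pi_i=(Mx)_i$, where $M$ has entries in $(0,1)$. The fitnesses are $f_i=1-w+w\Pi_i$, with mean $\bar f=\sum_i x_if_i$. An individual of type $j$ is replaced by one of type $i$ at total rate $T_{ij}=x_ix_jg_{ij}$, where

$$
g_{ij}=\frac{f_i}{\bar f},\qquad \frac{1+f_i-\bar f}{2},\qquad \frac{1+f_i-f_j}{2},\qquad \frac1{1+e^{f_j-f_i}} \tag{1}
$$

for the Moran, linear Moran, local update and Fermi processes, respectively. These are the four rules of Ref. [5], and we fix any one of them. Put

$$
\sigma_{ij}=g_{ij}+g_{ji},\qquad \beta_{ij}=\frac{g_{ij}-g_{ji}}{w}=\theta(\Pi_i-\Pi_j).
$$

Here $\theta(z)$ equals $z/\bar f$, $z/2$, $z$ or $w^{-1}\tanh(wz/2)$, so it is odd and increasing. All these functions are analytic in $x$, $M$ and $w\in[0,1]$. At $w=0$ the $\sigma_{ij}$ equal a common constant.

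Let $\hbar=1/(Nw)$. After rescaling time, the generator of the process and that of a general diffusion are

$$
\mathcal Lu=\frac Nw\sum_{i\ne j}T_{ij}\big[u(x+d_{ij}/N)-u(x)\big],\qquad
\mathcal Du=\frac\hbar2\,a:\nabla^2u+b\cdot\nabla u. \tag{2}
$$

The standard FPE [3] corresponds to the generator $\mathcal D^0$ with

$$
a^0=\sum_{i<j}x_ix_j\sigma_{ij}\,d_{ij}d_{ij}^{\mathsf T},\qquad b^0=\sum_{i<j}x_ix_j\beta_{ij}\,d_{ij}.
$$

It defines a diffusion in $\Delta$ [11], of which we use only the martingale property.

**Definition.** Let $B$ be a closed disc in the interior of $\Delta$, and let $K\ge1$ and $0<\ell\le1$. A diffusion is *$(K,\ell)$-regular* if $a,b\in C^2(B)$, the eigenvalues of $a$ are at least $1/K$, and

$$
|\nabla^ka|,\ |\nabla^kb|\le K\ell^{-k}\quad\text{on }B,\qquad k=0,1,2.
$$

Thus $\ell$ is the scale on which the coefficients may vary. The standard and logarithmic-mean equations are regular with $\ell=1$. We do not ask $a$ or $b$ to be close to $a^0$ or $b^0$.

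Two quantities will be studied. The *invasion probability* $\phi_y(x)$ is the probability that the supremum of $x_1$ over time is at least $y$. The *fixation probability* $\phi(x)$ is the probability that $x_1$ tends to 1. Their values under $\mathcal D^0$ are denoted by $\phi^0_y$ and $\phi^0$. Whatever its boundary conditions, a diffusion predicts such a probability by a solution of $\mathcal Du=0$. We therefore allow every positive $C^2$ solution on $B$, and measure its error by

$$
\operatorname{Err}(u,\phi)=\max_{x\in B\cap\Delta_N}\big|\ln[u(x)/\phi(x)]\big|.
$$

In this paper we prove worst-case lower bounds of the form

$$
\operatorname{Err}\ \ge\ c\,\ell\,Nw^3-C. \tag{3}
$$

Theorem 1 establishes (3) for the invasion probabilities of a single game, against all regular diffusions, including those fitted to that game. It requires that strategy 1 be selected against with a bias that depends on the composition of its opponents. The pure coordination game and constant selection with three distinct fitnesses are examples. Theorem 2 establishes (3) for the fixation probability in a family of coordination games, against all regular schemes built from the local rates. In both cases the standard FPE attains the order $Nw^3$.

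The reason is geometric. The WKB momenta of different rare events lie on one zero-energy curve. For a diffusion this curve is an ellipse, while for the population it departs from every ellipse at order $w^2$. Five momenta detect the difference. The main step is to show that no regular choice of coefficients can make this difference average out.

Section II gives the WKB estimates and the upper bounds. Section III proves the lower bounds, and Section IV summarizes. The two-strategy case is treated in the Appendix. Throughout, $c,C>0$ may depend on the rule, the game or family of games, and $K$, but not on $N$, $w$ or $\ell$. We assume $Nw\ge C$.

## II. Invasion and fixation probabilities: WKB estimates

### A. General treatment & results

With $p_{ij}=p\cdot d_{ij}$, the WKB Hamiltonian [5, 12] is

$$
H(x,p)=\frac1{w^2}\sum_{i\ne j}T_{ij}(e^{wp_{ij}}-1)
=\sum_{i<j}x_ix_j\Big[\sigma_{ij}\frac{\cosh wp_{ij}-1}{w^2}+\beta_{ij}\frac{\sinh wp_{ij}}{w}\Big]. \tag{4}
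$$

The Hamiltonian of $\mathcal D$ is $Q(x,p)=\frac12p\cdot ap+b\cdot p$, and that of $\mathcal D^0$ is written $Q^0$. By (4),

$$
H=Q^0+w^2R, \tag{5}
$$

where $R$ is analytic, also at $w=0$.

We bound probabilities by functions $\Theta(\psi(x))$, using one of two profiles:

$$
\Theta(z)=e^{z/\hbar},\ \ \kappa=1;\qquad\text{or}\qquad \Theta(z)=\Phi(z/\sqrt\hbar),\ \ \kappa=-z.
$$

Here $\Phi$ is the standard normal distribution function. The second profile goes back to Mangel and Ludwig [13]. Define $G(x,z,q)=H(x,\kappa q)/\kappa$, which is smooth also at $\kappa=0$, and define $G^0$ in the same way from $Q^0$. For $\psi$ bounded in $C^4$,

$$
\mathcal L\Theta(\psi)=\Theta'(\psi)\big[G(x,\psi,\nabla\psi)+O(\hbar)\big], \tag{6}
$$

$$
\mathcal D^0\Theta(\psi)=\Theta'(\psi)\big[G^0(x,\psi,\nabla\psi)+\tfrac\hbar2a^0:\nabla^2\psi\big], \tag{7}
$$

$$
(\mathcal L-\mathcal D^0)\Theta(\psi)=\Theta'(\psi)\,O(w^2). \tag{8}
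$$

Equation (7) is the chain rule. To obtain (6), insert $h=d_{ij}\cdot\nabla\psi/N+O(N^{-2})$ into

$$
\Theta(z+h)-\Theta(z)=\Theta'(z)\Big[\int_0^he^{\kappa s/\hbar}ds+O(N^{-2})\Big].
$$

For (8), expand $\mathcal L$ to fourth order. Within a jump of $x$, the $k$th derivatives of $\Theta(\psi)$ are $O(\hbar^{1-k})\Theta'(\psi(x))$. The third-order terms carry the factor $T_{ij}-T_{ji}=O(w)$ and contribute $O(N^{-2}\hbar^{-2})=O(w^2)$ to the bracket. The fourth-order remainder contributes $O(w^{-1}N^{-3}\hbar^{-3})=O(w^2)$.

In this subsection $\phi$ stands for either of the two probabilities. We assume the following on a region $\Omega\subset\Delta$ containing $B$. All bounds, including those on derivatives, are uniform in the parameters.

**(A1)** Near $\overline\Omega$ there is a smooth solution of $G(x,\psi,\nabla\psi)=0$ with $\psi\le-c$ on $B$. The linearization $\mathcal T=\partial_qG\cdot\nabla+\partial_zG$ at $\psi$ satisfies $\mathcal T\zeta\le-c$ for some smooth $\zeta$. The same holds for $G^0$, with solution $\psi^0$, linearization $\mathcal T^0$ and the same $\zeta$. The equation $\mathcal T^0\chi=-\frac12a^0:\nabla^2\psi^0$ has a smooth solution.

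**(A2)** Call $\psi+s\zeta$ and $\psi^0+s'\chi+s\zeta$ *trial functions* when $|s|,|s'|\le s_0$, for a fixed $s_0>0$. There is $c_1>0$ such that, for every trial function $\tilde\psi$ and every starting point $x\in B$,

$$
\phi(x)=e^{O(w)}\,\mathbb E_x\Theta(\tilde\psi(X_{\rm exit}))+O(e^{-c_1/\hbar}),\qquad \Theta(\tilde\psi(x))\ge e^{-c_1/(2\hbar)}.
$$

Here $X_{\rm exit}$ is the position on leaving $\Omega$. The same holds for $\phi^0$ and the standard diffusion.

Put $W=\psi$ for the first profile and $W=-\psi^2/2$ for the second. In both cases $H(x,\nabla W)=0$.

**Proposition 1.** *Under (A1) and (A2), there is a number $k$, independent of $x$, such that*

$$
\ln\phi=W/\hbar+k+O(1)\quad\text{on }B\cap\Delta_N. \tag{9}
$$

*Moreover,*

$$
\operatorname{Err}(\phi^0,\phi)\le C\Big(Nw^3+\frac1{Nw}\Big). \tag{10}
$$

*Proof.* If $\mathcal L\Theta(\tilde\psi)\le0$ in $\Omega$, optional stopping and (A2) give $\phi\le e^{C(w+\hbar)}\Theta(\tilde\psi)$ on $B$. The opposite sign gives $\phi\ge e^{-C(w+\hbar)}\Theta(\tilde\psi)$. The same comparison applies to $\mathcal D^0$ and $\phi^0$.

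For $\tilde\psi=\psi\pm A\hbar\zeta$, the bracket in (6) equals $\pm A\hbar\mathcal T\zeta+O(\hbar+A^2\hbar^2)$. It has the sign $\mp$ when $A$ is large and $\hbar$ is small. Since $(\ln\Theta)'\le C/\hbar$ on bounded sets, we get $\ln\phi=\ln\Theta(\psi)+O(1)$. This is (9), with $k=0$ or $k=\frac12\ln\hbar$.

The same argument gives $\ln\phi^0=\ln\Theta(\psi^0)+O(1)$. Both logarithms are $O(Nw)$, which proves (10) when $w$ is bounded away from zero.

For small $w$ take

$$
\psi_\pm=\psi^0+\hbar\chi\pm A(w^2+\hbar^2)\zeta.
$$

The choice of $\chi$ cancels the term of order $\hbar$ in (7). By (8), for either generator the bracket is

$$
\pm A(w^2+\hbar^2)\mathcal T^0\zeta+O\big(w^2+\hbar^2+A^2(w^2+\hbar^2)^2\big).
$$

It has the sign $\mp$ when $A$ is large and $w,\hbar$ are small. Hence $\phi$ and $\phi^0$ both lie between $\Theta(\psi_-)$ and $\Theta(\psi_+)$, up to factors $e^{O(w+\hbar)}$. The logarithm of the ratio of these bounds is $O((w^2+\hbar^2)/\hbar)$. Since $2w\le Nw^3+\hbar$, (10) follows. ∎

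To check (A2) we use an exponential martingale, in the spirit of the birth–death comparisons of Ref. [14]. We have

$$
H(x,\omega\nabla x_i)=x_i\sum_{j\ne i}x_j\big[\omega\beta_{ij}+O(\omega^2)\big],
$$

and likewise for $Q^0$. On a region where $\pm\sum_{j\ne i}x_j\beta_{ij}\ge c(1-x_i)$, the function $e^{\mp\omega x_i/\hbar}$ is therefore a supermartingale of both processes, for a small fixed $\omega>0$. We refer to the consequence as the *drift bound*: the probability that $x_i$ moves a distance $\delta$ against selection, while staying in the region, is at most $e^{-\omega\delta/\hbar}$.

### B. Applications

#### 1. Invasion probability

Put $\bar\beta=\sum_{j\ne1}x_j\beta_{1j}$ and $\bar\sigma=\sum_{j\ne1}x_j\sigma_{1j}$. Then $w\bar\beta/\bar\sigma$ is the bias of a step in the number of type-1 individuals. Fix $y_0\in(0,1)$ and $w_0\in(0,1]$, and assume for every $w\in[0,w_0]$:

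**(H1)** $\bar\beta<0$ on $\Delta\cap\{x_1\le y_0\}$.

**(H2)** $\bar\beta/\bar\sigma$ is not constant on the segment $\Delta\cap\{x_1=y_0\}$.

Near this segment, the convex function $p_1\mapsto H(x,(p_1,0))$ vanishes at 0 and at

$$
\rho(x)=\frac2w\operatorname{artanh}\Big(-\frac{w\bar\beta}{\bar\sigma}\Big)>0, \tag{11}
$$

where its slope is positive. For $y$ near $y_0$, the Cauchy problem

$$
H(x,\nabla W_y)=0,\qquad W_y=0\ \text{ and }\ \nabla W_y=(\rho,0)\ \text{ on }x_1=y,
$$

is thus non-characteristic. The method of characteristics gives a solution, analytic in $(x,y,w)$, for $x$ in a fixed connected neighbourhood of the segment in the plane. The same construction applies to $Q^0$, with root $-2\bar\beta/\bar\sigma$.

Use the exponential profile, with $\psi=W_y$, $\zeta=y-x_1$ and $\Omega=\Delta\cap\{y-\delta<x_1<y\}$. For small $\delta$ we have $\partial_1\psi\ge c$ and $\mathcal T\zeta=-\partial_{p_1}H\le-c$. The function $\chi$ is obtained by integrating along characteristics, with $\chi=0$ on $x_1=y$.

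Every trial function vanishes on $x_1=y$. At an exit through $x_1\ge y$ we therefore have $\phi_y=1$ and $\Theta(\tilde\psi)=e^{O(w)}$. At an exit through $x_1\le y-\delta$, both are $O(e^{-c_1/\hbar})$; for $\phi_y$ and $\phi_y^0$ this is the drift bound. Now take $y\in I=[y_0,y_0+\delta_1]$ and a disc $B$ in the strip $y_0-\delta_1<x_1<y_0$. For small $\delta_1$ we have $|\tilde\psi|\le c_1/2$ on $B$, so (A1) and (A2) hold.

The momentum depends on the target. Indeed $\partial_yW_y=-\rho$ on $x_1=y$, and hence $\partial_2\partial_yW_y=-\partial_2\rho$ there. By (H2) and analyticity, for every $w\in[0,w_0]$,

$$
\partial_y\nabla W_y\ \text{ does not vanish identically on }B\times I. \tag{12}
$$

#### 2. Fixation probability in coordination games

Consider the matrix games

$$
\Pi_1=\tfrac12+\tfrac14(x_1+\gamma+tx_1),\qquad \Pi_2=\tfrac12+\tfrac14x_2,\qquad \Pi_3=\tfrac12+\tfrac14x_3, \tag{13}
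$$

with $|\gamma|,|t|\le\varepsilon$ and $w\in[0,1]$. The case $\gamma=t=0$ is the pure coordination game.

The drift $b^0$ has a saddle at $x^*=\big(\frac{1-\gamma}{2+t},0\big)$. Its Jacobian $J$ is upper triangular, with diagonal entries $\lambda>0$ and $-\mu<0$. Let $\nu=(1,\nu_2)$ satisfy $J^{\mathsf T}\nu=\lambda\nu$, and write $a^0(x^*)=\alpha e_1e_1^{\mathsf T}$ with $\alpha>0$. For both $H$ and $Q^0$, Hamilton's equations linearize at $(x^*,0)$ to

$$
\dot\xi=J\xi+a^0p,\qquad \dot p=-J^{\mathsf T}p.
$$

This equilibrium is hyperbolic. Its stable subspace is the graph $p=-(2\lambda/\alpha)(\nu\cdot\xi)\nu$, on which the eigenvalues are $-\lambda$ and $-\mu$.

By the stable manifold theorem, the local stable manifold is a graph over $x$ that depends smoothly on $(\gamma,t,w)$. The flow preserves the energy and the symplectic form, so both vanish on this manifold. It is therefore given by $p=\nabla W$, where

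$$
H(x,\nabla W)=0,\qquad W(x^*)=0,\qquad \nabla^2W(x^*)=-\frac{2\lambda}{\alpha}\nu\nu^{\mathsf T}. \tag{14}
$$

The manifold contains the stable curve $\Gamma$ of $\dot x=b^0$, with $p=0$. Thus $W$ and $\nabla W$ vanish on $\Gamma$, which is a graph over $x_2$, and $\partial_1^2W<0$. Taylor's formula in $x_1$ gives $W=-\psi^2/2$, with $\psi$ smooth and $\partial_1\psi>0$.

Use the second profile, with $\zeta=1$. Then $G(x,\psi,\nabla\psi)=0$, and near $x^*$

$$
\mathcal T1=\partial_zG=-\int_0^1s\,\nabla\psi\cdot\partial_p^2H(x,-s\psi\nabla\psi)\,\nabla\psi\,ds\le-c.
$$

The same holds for $G^0$. The vector field $\partial_qG^0$ has a sink at $x^*$, because it generates the flow $X_s$ on the stable manifold. The derivatives of $X_s$ decay exponentially near the sink. Hence

$$
\chi(x)=\frac12\int_0^\infty\exp\Big(\int_0^s\partial_zG^0(X_r)\,dr\Big)\,(a^0:\nabla^2\psi^0)(X_s)\,ds
$$

is a smooth solution of the transport equation in (A1).

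Take $\Omega=\{|x_1-\frac12|<\delta,\ 0\le x_2<\delta'\}$ with $\delta$ small. Choose $\delta'\le\delta/4$ and $\varepsilon\le\delta/4$ so small that $\Gamma$ stays in $|x_1-\frac12|\le\delta/2$ for $0\le x_2\le2\delta'$. Start from $x_2\le\delta'/2$. There are three kinds of exit.

- Strategy 2 is the worst throughout $\Omega$. By the drift bound, an exit through $x_2\ge\delta'$ has probability $O(e^{-c_1/\hbar})$.
- At an exit through $x_1\ge\frac12+\delta$, the trial functions are at least $c$. Strategy 1 is the best by a fixed margin on $x_1\ge(1+\delta)/2$, so this region is never left, except with probability $O(e^{-c_1/\hbar})$. If it is never left, then $x_1\to1$, since the drift of $x_1$ is at least $c(1-x_1)$. So both the fixation probability and $\Theta(\tilde\psi)$ equal $1-O(e^{-c_1/\hbar})$.
- At an exit through $x_1\le\frac12-\delta$ with $x_2<\delta'$, we have $x_3\ge\frac12+\frac34\delta$. The same argument for strategy 3 shows that both are $O(e^{-c_1/\hbar})$.

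Finally, take a small disc $B$ in the interior of $\Delta$, close to $(\frac12,0)$ and on the side $x_1<x_3$. After reducing $\varepsilon$ and $s_0$, we have $-\sqrt{c_1}/2\le\tilde\psi\le-c$ on $B$. This proves (A1) and (A2).

We need one more property. At $\gamma=t=0$, symmetry shows that $\Gamma$ is the line $x_1=x_3$, so $\nu=(1,\frac12)$. Differentiating $\nabla W(x^*)=0$ in $\gamma$ and using (14) gives $\nabla\partial_\gamma W(x^*)=-(\lambda/\alpha)\nu$. We may therefore choose $B$ so close to $(\frac12,0)$ that, for all $w\in[0,1]$,

$$
\partial_2\partial_\gamma W\ne0\quad\text{on }B\quad\text{at }\gamma=t=0. \tag{15}
$$

## III. Diffusion approximations: lower bounds

### A. General treatment & results

We first show that no arc of the zero-energy curve can be fitted by a conic. Let $h_1,\dots,h_4$ be the harmonic polynomials $p_1$, $p_2$, $p_1p_2$ and $p_1^2-p_2^2$.

**Lemma 2.** *Fix a game, an intensity $w\in[0,1]$, and an interior point $x$ other than the barycentre of $\Delta$. The functions $h_1,\dots,h_4,R(x,\cdot)$ are linearly independent on every nontrivial arc of $Z=\{p:H(x,p)=0\}$.*

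*Proof.* Suppose that $c_0R+h$ vanishes on the arc, where $h$ is a combination of the $h_i$.

*Case $w=0$.* Here $Z$ is the ellipse $Q^0=0$, and $R$ is a quartic polynomial. By Bézout's theorem, $Q^0$ divides $c_0R+h$. If $c_0=0$ then $h=0$, since $h$ is harmonic and $Q^0$ is not. If $c_0\ne0$, the terms of highest degree give

$$
\sum_{i<j}x_ix_jp_{ij}^4=q(p)\sum_{i<j}x_ix_jp_{ij}^2
$$

for a quadratic form $q$. The two sums agree at $p=(1,0)$, $(0,1)$ and $(1,1)$, so $q=p_1^2-p_1p_2+p_2^2$. Comparing the coefficients of $p_1^3p_2$ and $p_1p_2^3$ gives $x_1x_2=x_1x_3=x_2x_3$. Thus $x$ is the barycentre, which was excluded.

*Case $w>0$.* By (5), the polynomial $h-c_0Q^0/w^2$ vanishes on the arc. Suppose that it is not the zero polynomial. Since $H$ is strictly convex and coercive in $p$, the set $Z$ is a closed, strictly convex, analytic curve. The polynomial then vanishes on all of $Z$, so $Z$ is an ellipse. Write it as

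$$
p=p^c+vz+\bar v/z,\qquad |z|=1,
$$

where $v\in\mathbb C^2$ has linearly independent real and imaginary parts. The six numbers $v_{ij}=v\cdot d_{ij}$ are distinct and nonzero. By analytic continuation,

$$
\sum_{i\ne j}T_{ij}\,e^{wp^c_{ij}}\,e^{w(v_{ij}z+\bar v_{ij}/z)}=\sum_{i\ne j}T_{ij}\qquad\text{for all }z\ne0.
$$

Let $v_*$ be one of the $v_{ij}$ of largest modulus, put $z=s\bar v_*$, and let $s\to\infty$. The corresponding term grows like $e^{ws|v_*|^2}$, faster than all the others. This is a contradiction. So the polynomial is zero, and hence $c_0=0$ and $h=0$. ∎

Any such arc therefore contains points $P_1,\dots,P_5$ for which the vectors $(h_1,\dots,h_4,R)(P_k)$ form a basis of $\mathbb R^5$. Let these points vary smoothly with $x$, $w$ and the payoffs, staying on $Z$. Locally there are smooth weights $m_k$ with

$$
\sum_km_kh_i(P_k)=0\quad(i=1,\dots,4),\qquad \sum_km_kR(P_k)=-\operatorname{tr}a^0.
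$$

For any $a$ and $b$, the polynomial $Q-(\operatorname{tr}a/\operatorname{tr}a^0)Q^0$ is a combination of the $h_i$. Also $Q^0(P_k)=-w^2R(P_k)$ by (5). This yields the *five-point identity*

$$
\sum_{k=1}^5m_k\,Q(x,P_k)=w^2\operatorname{tr}a\qquad\text{for all }a,b. \tag{16}
$$

The weights do not depend on $a$ or $b$, and they stay bounded as $w\to0$.

By (16), every diffusion violates one of five Hamilton–Jacobi equations at each point. The violation might, however, change sign rapidly and have little effect on the solution. The next lemma shows that accuracy forces its weighted averages to be small. Since (16) is linear, this is enough. The proof uses the logarithmic transform and the maximum principle, as in Ref. [15], with a corrector in the spirit of Ref. [16].

**Lemma 3.** *Let $\mathcal D$ be $(K,\ell)$-regular, and let $W$ be bounded in $C^3(B)$. Let $u>0$ solve $\mathcal Du=0$, with $|\ln u-W/\hbar-k|\le\mathcal E$ on $B\cap\Delta_N$ for some number $k$. Suppose that the disc of centre $x^\circ$ and radius $r\le\ell$ lies in $B$, at distance at least $4/N$ from its boundary. Then, for every $C^1$ function $\varphi$ supported in $|\xi|\le\frac12$,*

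$$
\Big|\int\varphi(\xi)\,Q(x,\nabla W(x))\,d\xi\Big|\le C\,\|\varphi\|_{C^1}\frac{(\mathcal E+1)\hbar}{r},\qquad x=x^\circ+r\xi. \tag{17}
$$

*Proof.* In the variable $Nx$, the equation for $u$ reads $\frac12a:\nabla^2u+wb\cdot\nabla u=0$. Harnack's inequality [17, Corollary 9.25] states that a positive solution of a uniformly elliptic equation with bounded coefficients in a ball of radius 2 has a bounded ratio of maximum to minimum in the concentric unit ball. Hence the oscillation of $\ln u-W/\hbar$ on the small disc is at most $2\mathcal E+C$.

Pass to the variable $\xi$, and replace $W$ by $W/r$ and $\hbar$ by $\hbar'=\hbar/r$. On the unit disc, $a$, $b$ and $\nabla W$ are now bounded in $C^2$. The function $E=\hbar'\ln u-W$ has oscillation at most $(2\mathcal E+C)\hbar'$.

Multiply $a$ and $b$ by a smooth cutoff with values in $[0,1]$, equal to 1 for $|\xi|\le\frac12$ and to 0 for $|\xi|\ge\frac34$. The equation for $u$ is preserved, and $0\le a\le K$. With $S=Q(\cdot,\nabla W)$ and $V=a\nabla W+b$, the equation becomes

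$$
S+V\cdot\nabla E+\tfrac12\nabla E\cdot a\nabla E+\tfrac{\hbar'}2a:\nabla^2(W+E)=0. \tag{18}
$$

Let $Y_s$ be the flow of $V$, and define

$$
F(\xi)=\int_0^\infty e^{-\Lambda s}S(Y_s(\xi))\,ds,\qquad\text{so that}\qquad S+V\cdot\nabla F=\Lambda F.
$$

The function $F$ vanishes for $|\xi|\ge\frac34$. Since $\|S\circ Y_s\|_{C^2}\le Ce^{Cs}$, we can fix a constant $\Lambda\ge2K$ so large that $\|\nabla^2F\|_\infty\le1$. Landau's inequality $\|\nabla F\|_\infty^2\le2\|F\|_\infty\|\nabla^2F\|_\infty$ then gives

$$
0\le\tfrac12\nabla F\cdot a\nabla F\le\tfrac\Lambda2\|F\|_\infty. \tag{19}
$$

Let $\xi_+$ maximize $F-E$ on the closed unit disc. If it lies on the boundary, then $F(\xi_+)=0$. Otherwise $\nabla E=\nabla F$ and $\nabla^2E\ge\nabla^2F$ there, and (18) gives $\Lambda F(\xi_+)\le C\hbar'$. In either case,

$$
F\le F(\xi_+)+\operatorname{osc}E\le\operatorname{osc}E+C\hbar'.
$$

At a minimizer $\xi_-$ of $F-E$, the same reasoning and (19) give $F(\xi_-)\ge-\frac12\|F\|_\infty-C\hbar'$. Hence

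$$
F\ge-\tfrac12\|F\|_\infty-\operatorname{osc}E-C\hbar'.
$$

Together these bounds imply $\|F\|_\infty\le2\operatorname{osc}E+C\hbar'\le C(\mathcal E+1)\hbar'$. Finally,

$$
\int\varphi S=\int F\,[\Lambda\varphi+\operatorname{div}(\varphi V)],
$$

which proves (17). ∎

### B. Applications

#### 1. Arbitrary regular diffusions

**Theorem 1.** *Let a game satisfy (H1) and (H2) for $0\le w\le w_0$, and let $B$ and $I$ be as in Section II.B.1. For every $K$ there are $c,C>0$ such that the following holds whenever $Nw\ge C$, $w\le w_0$ and $0<\ell\le1$.*

*(i) For every $(K,\ell)$-regular diffusion there is $y\in I$ such that every positive solution of $\mathcal Du=0$ on $B$ satisfies*

$$
\operatorname{Err}(u,\phi_y)\ge c\,\ell Nw^3-C.
$$

*(ii) For all $y\in I$, the standard FPE satisfies $\operatorname{Err}(\phi^0_y,\phi_y)\le C(Nw^3+1/(Nw))$.*

*Proof.* Part (ii) is (10). For part (i), fix $w_*\in[0,w_0]$. By (12), there is an interior point $x^\circ$ of $B$, other than the barycentre, for which $y\mapsto\nabla W_y(x^\circ)$ traces a nontrivial arc. Lemma 2 gives $y_1,\dots,y_5\in I$ such that (16) holds with $P_k=\nabla W_{y_k}(x)$. It holds for $w$ near $w_*$ and $|x-x^\circ|\le r_0$, for some $r_0\in(0,1]$. Reduce $r_0$ so that this disc lies in the interior of $B$.

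Let $u_1,\dots,u_5$ be any positive solutions, and put $\mathcal E=\max_k\operatorname{Err}(u_k,\phi_{y_k})$. By (9), Lemma 3 applies to each pair $(u_k,W_{y_k})$, with $r=r_0\ell$ and with $\mathcal E+C$ in place of $\mathcal E$. Fix a smooth $\varphi\ge0$ of integral one, supported in $|\xi|\le\frac12$. Using the test functions $\varphi m_k$, we obtain

$$
\frac{2w^2}K\le w^2\int\varphi\operatorname{tr}a\,d\xi=\sum_k\int\varphi\,m_k\,Q(x,\nabla W_{y_k})\,d\xi\le\frac{C(\mathcal E+1)}{\ell Nw}.
$$

Thus $\mathcal E\ge c\ell Nw^3-C$. Since the five solutions were arbitrary, one of the $y_k$ has the stated property. Finitely many neighbourhoods of points $w_*$ cover $[0,w_0]$, so the constants are uniform. ∎

Two basic models satisfy the hypotheses with $w_0=1$. To check (H2), consider a state with $x_1=y_0$ in which all opponents present have payoff $\Pi_1+\pi$. For the four rules, $-\bar\beta/\bar\sigma$ equals

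$$
\frac{\pi}{2f_1+w\pi},\qquad \frac{\pi}{2+(2y_0-1)w\pi},\qquad \pi,\qquad \frac{\tanh(w\pi/2)}{w}.
$$

Each expression is strictly increasing in $\pi$. So it suffices to find two such states with the same $\Pi_1$ and different $\pi$.

*Constant selection.* Let the payoffs be constants with $\Pi_1<\Pi_2<\Pi_3$, and take any $y_0$. Then (H1) is clear, and the two ends of the segment give (H2).

*Pure coordination.* Take $\gamma=t=0$ in (13), and $y_0<\frac13$. Since $\theta$ is odd and increasing,

$$
-\bar\beta\ge\frac{1-x_1}2\Big[\theta\Big(\frac{x_2-x_1}4\Big)+\theta\Big(\frac{x_3-x_1}4\Big)\Big]>0\qquad\text{for }x_1<\tfrac13.
$$

This is (H1). An end and the midpoint of the segment give (H2).

Theorem 1 also applies to fixation in threshold games. Start from a game satisfying (H1) and (H2). For $y\in I$, keep its payoffs where $x_1<y$, and replace them by $(\frac34,\frac12,\frac12)$ where $x_1\ge y$. All the resulting games coincide on $\{x_1<y_0\}$, which contains $B$.

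**Corollary.** *If one $(K,\ell)$-regular diffusion is used on $B$ for all these threshold games, the bound of Theorem 1(i) holds for the fixation probability of one of them.*

*Proof.* It suffices to show that $c\phi_y\le\phi\le\phi_y$, and the upper bound is clear. Let $n=Nx_1$ and $n_y=\lceil Ny\rceil$. The ratio of the downward to the upward rate of $n$ is at most $e^{Cw}$ for $n<n_y$, and at most $e^{-cw}$ for $n\ge n_y$. Define an increasing function $s$ with $s(0)=0$, taking the ratio $[s(n+1)-s(n)]/[s(n)-s(n-1)]$ equal to these bounds. Then $s(n)$ is a submartingale.

Normalize $s$ by $s(n_y)-s(n_y-1)=1$. Summing geometric series gives $s(n_y)\ge c/w$ and $s(N)-s(n_y)\le C/w$. From any state with $n=n_y$, fixation therefore has probability at least $s(n_y)/s(N)\ge c$. ∎

The corollary covers regular schemes that use derivatives of the rates of any order, or the values of the rates anywhere in $\{x_1<y_0\}$.

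#### 2. Local schemes and coordination games

We now return to the matrix games (13). For given $N$ and $w$, a *scheme* assigns a $(K,\ell)$-regular diffusion to each game, measurably in $(\gamma,t)$. It is *local* if, for any two games with the same payoffs at a point $x\in B$, its coefficients $a(x)$ and $b(x)$ differ by at most $K\hbar$.

Every regular formula in terms of the transition rates at $x$ is local. The tolerance $K\hbar$ also admits the corrections of order $1/N$ that arise from different stochastic calculi. In particular, the equations of Refs. [3, 7, 8] are covered.

**Theorem 2.** *Let $B$ be as in Section II.B.2, and let $\varepsilon>0$ be sufficiently small. For every $K$ there are $c,C>0$ such that the following holds whenever $Nw\ge C$, $w\le1$ and $0<\ell\le1$.*

*(i) For every local scheme there is a game (13) for which every positive solution of $\mathcal Du=0$ on $B$ satisfies*

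$$
\operatorname{Err}(u,\phi)\ge c\,\ell Nw^3-C.
$$

*(ii) For all games (13), the standard FPE satisfies $\operatorname{Err}(\phi^0,\phi)\le C(Nw^3+1/(Nw))$.*

*Proof.* Part (ii) is again (10). For part (i), note that the payoffs at $x$ depend on the game only through $\eta=\gamma+tx_1$. Define

$$
P(x,\eta,t)=\nabla_xW(x;\gamma,t)\big|_{\gamma=\eta-tx_1}.
$$

For fixed $(x,\eta,w)$, all these momenta lie on the same zero-energy curve. At $\eta=t=0$,

$$
\partial_tP=\nabla\partial_tW-x_1\nabla\partial_\gamma W.
$$

The curl of this vector field is $-\partial_2\partial_\gamma W$, which is nonzero by (15). So for each $w_*\in[0,1]$ there is an interior point $x^\circ$ of $B$ at which $\partial_tP\ne0$. Lemma 2 gives $t_1,\dots,t_5\in(-\varepsilon/2,\varepsilon/2)$ such that (16) holds with $P_k=P(x,\eta,t_k)$, for $(x,\eta,w)$ near $(x^\circ,0,w_*)$.

Let $Q_{\gamma,t}$ be the Hamiltonian that the scheme assigns to the game $(\gamma,t)$. By locality, the five polynomials $Q_{\eta-t_kx_1,\,t_k}(x,\cdot)$ have the same coefficients up to $O(\hbar)$. Hence

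$$
\sum_km_k(x,\eta)\,Q_{\eta-t_kx_1,\,t_k}(x,P_k)\ge\frac{2w^2}K-C\hbar. \tag{20}
$$

Let $\mathcal E$ be the supremum over the games of $\inf_u\operatorname{Err}(u,\phi)$. Put $x=x^\circ+r_0\ell\xi$ as before. Multiply (20) by $\varphi(\xi)\varphi_1(\eta)$, where $\varphi_1\ge0$ is a fixed smooth function of integral one supported near 0, and integrate over $\xi$ and $\eta$. In the $k$th term, change variables from $\eta$ to $\gamma=\eta-t_kx_1$. That term becomes

$$
\int d\gamma\int\varphi(\xi)\,(\varphi_1m_k)(x,\gamma+t_kx_1)\;Q_{\gamma,t_k}\big(x,\nabla W(x;\gamma,t_k)\big)\,d\xi.
$$

The inner integral concerns a single game, and its test function is bounded in $C^1$. By (9) and Lemma 3, it is at most $C(\mathcal E+1)\hbar/\ell$ in absolute value. Therefore $w^2\le C(\mathcal E+1)\hbar/\ell$. Compactness in $w_*$ completes the proof. ∎

In the games (13), each fitness $f_i$ depends only on $x_i$. For the Moran and Fermi processes, $\ln(T_{ij}/T_{ji})$ equals $\ln f_i-\ln f_j$ and $f_i-f_j$, respectively. In both cases it has the form $d_{ij}\cdot\nabla U$ for a potential $U$. This is the macroscopic detailed balance condition under which the logarithmic-mean equation has the correct stationary large deviations [8]. Theorem 2 shows that this condition does not make any regular local scheme accurate for fixation.

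## IV. Summary and Conclusion

With two strategies, the threshold $w\sim N^{-1/3}$ found in Ref. [5] comes from the choice of diffusion coefficient. With three strategies, and for the games and initial states treated here, it applies to every diffusion with uniformly regular coefficients. For invasion probabilities this remains true when the diffusion is fitted to the game. For fixation in coordination games it holds for all local schemes.

The standard FPE has vanishing relative error on $B$ throughout the window $N^{-1}\ll w\ll N^{-1/3}$. Above this window, a competing equation with $\ell=1$ can improve the worst-case logarithmic error by at most a constant factor. At fixed $w$ and $K$, the error can stay bounded only if $\ell=O(1/N)$. The coefficients must then vary on the scale of a bounded number of individuals.

The lower bounds concern the worst initial state in $B$ and the worst target or game, and their constants are not explicit. We have not shown that the dependence on $\ell$ is sharp. Mean fixation times in anti-coordination games are not covered. They are governed by a single barrier height per game, so a lower bound for them would need a different argument.

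## Appendix

We recall why the obstruction is absent for two strategies. This is essentially contained in Refs. [5–7].

Suppose that the ratio of the downward to the upward rate of $n=Nx_1$ is $e^{w\rho(x_1)}$, with $\rho$ bounded in $C^1$. This holds for every $2\times2$ game. By (11), it also holds for three strategies when $\bar\beta/\bar\sigma$ depends only on $x_1$ in the range $x_1\le y$. The probability of reaching $n_y=\lceil Ny\rceil$ from $n$ is then $s(n)/s(n_y)$, where

$$
s(n)=\sum_{k=0}^{n-1}\exp\Big[w\sum_{l=1}^k\rho(l/N)\Big].
$$

Choose any diffusion with $2b_1/a_{11}=-\rho(x_1)$. For two strategies, the logarithmic mean is such a choice. Then $\mathcal Du=0$ is solved by

$$
u=\frac{\Psi(x_1)}{\Psi(y)},\qquad \Psi(z)=\int_0^z\exp\Big[Nw\int_0^\xi\rho\Big]d\xi.
$$

For $k/N\le\xi\le(k+1)/N$, the two exponents differ by at most $w(\|\rho\|_\infty+\|\rho'\|_\infty)$. Hence $s(n)=Ne^{O(w)}\Psi(n/N)$. For fixed $y\in(0,1]$, $0<x_1\le y$ and $Nw\ge1$, it follows that $|\ln(u/\phi_y)|=O(w)$. The error is therefore bounded for all $N$, and some hypothesis such as (H2) is necessary in Theorem 1.

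## References

1. J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).
2. M. A. Nowak, A. Sasaki, C. Taylor and D. Fudenberg, Nature **428**, 646 (2004).
3. A. Traulsen, J. C. Claussen and C. Hauert, Phys. Rev. Lett. **95**, 238701 (2005).
4. I. Braga, L. Wardil and R. Martinez-Garcia, *Fixation probabilities for multi-allele Moran dynamics with weak selection*, arXiv:2604.12004.
5. M. Assaf and M. Mobilia, *Large fluctuations and fixation in evolutionary games*, J. Stat. Mech. P09009 (2010); arXiv:1007.0327.
6. C. R. Doering, K. V. Sargsyan and L. M. Sander, Multiscale Model. Simul. **3**, 283 (2005).
7. P. Hänggi, H. Grabert, P. Talkner and H. Thomas, Phys. Rev. A **29**, 371 (1984).
8. D. Roberts, T. McCourt, G. Massarelli, J. Rothschild and N. Freitas, *Improved diffusive approximation of Markov jump processes close to equilibrium*, arXiv:2512.14088.
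9. C. Bräutigam and M. Smerlak, *Diffusion approximations in population genetics and the rate of Muller's ratchet*, arXiv:2111.13344.
10. J. M. Horowitz, J. Chem. Phys. **143**, 044111 (2015).
11. C. L. Epstein and R. Mazzeo, *Degenerate Diffusion Operators Arising in Population Biology* (Princeton University Press, 2013).
12. M. I. Dykman, E. Mori, J. Ross and P. M. Hunt, J. Chem. Phys. **100**, 5735 (1994).
13. M. Mangel and D. Ludwig, SIAM J. Appl. Math. **33**, 256 (1977).
14. E. M. Ferreira and A. G. M. Neves, *Fixation probabilities for the Moran process with three or more strategies: general and coupling results*, arXiv:1811.09552.
15. L. C. Evans and H. Ishii, Ann. Inst. H. Poincaré Anal. Non Linéaire **2**, 1 (1985).
16. L. C. Evans, Proc. Roy. Soc. Edinburgh A **111**, 359 (1989).
17. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. (Springer, 1983).
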